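# How weak must the interconnection be? Sharp bounds on the efficiency of decentralized epidemic management

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the networked SIR game of Lindamulage De Silva, Lasaulce and Morărescu, and ask how weak the coupling between regions must be for decentralization to be harmless. Let $\nu$ bound the inter-region reproduction numbers from above and $\delta$ bound the initial infection pressure from below. Assume that contacts are reciprocal with respect to the health weights and that the working phase covers the epidemic wave. The answer is then governed by $\lambda=\nu/\sqrt{2\delta}$, whatever the network and the number of regions. In the limit of long phases and negligible initial cases, the worst price of connectedness is exactly $(\lambda+\sqrt{\lambda^2+4})^2/4$. For controls bounded away from total lockdown, the worst price of anarchy over pure equilibria has order $1+\lambda^{4/3}$, while equilibrium health losses are at most of order $1+\lambda$ times the optimal cost. The largest inefficiencies therefore come from excessive distancing. If either assumption is dropped, the safe coupling scale falls from $\sqrt\delta$ to $\delta$.

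## I. Introduction

When regions manage an epidemic separately, each one ignores the infections that it exports. Lindamulage De Silva, Lasaulce and Morărescu [1] model this by a static game on a networked SIR system. They measure inefficiency by the price of anarchy (PoA) and by a new index, the price of connectedness (PoC), which compares an equilibrium with a world of isolated regions. They also define a *weak interconnection regime*, whose purpose is to ensure that an equilibrium exists. Their simulations report a PoA of about 1.2 and a PoC of about 3.

This suggests a question: **compared with what must the interconnection be weak for the two prices to be small, and how fast do they grow beyond that point?**

We know of no earlier analytical bound on either price for this game. The follow-up [2] evaluates the PoA of a related game numerically. In other contagion games the PoA can be linear in the number of players [3], [4]. Zhang and Kapoor [5] obtain an upper bound, exponential in a reproduction number, for a non-atomic SIR game with product-form contacts. The bounds below involve neither the number of players nor an upper bound on local reproduction numbers.

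The contributions are the following.

- For reciprocal contacts we bound both prices, and find the exact worst-case PoC in the limit of long phases and negligible initial cases (Theorem 1).
- For reciprocal contacts, a phase that covers the wave, and controls bounded away from 1, the worst PoA has order $1+\lambda^{4/3}$. The exponent for health losses alone is 1 (Theorems 2 and 3).
- We show that the hypotheses on the contacts and on the phase are needed, and that on/off lockdowns raise the exponent from $4/3$ to $2$ (Proposition 2).

Several ingredients are classical. The square-root size of a critical outbreak goes back to [6]. Testing an equilibrium against deviations towards an optimum is standard [7]. Inequality (11) is a ground-state inequality [8], and quadratic-form estimates of outbreak sizes on undirected graphs appear in [9].

Sec. II recalls the model, Sec. III gives the upper bounds, and Sec. IV gives the lower bounds. The proofs are in the Appendix.

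## II. Problem statement

### A. Epidemic Model

Region $k\in\{1,\dots,K\}$ applies a constant control $u_k$ taken from a compact interval $\mathcal U_k\subset[0,1)$. As in [1],
$$\dot s_k=-(1-u_k)s_k\sum_\ell\beta_{k\ell}i_\ell,\qquad \dot i_k=-\dot s_k-\gamma_ki_k, \tag{1}$$
with $s_k^0>0$ and $s_k^0+i_k^0\le1$. Let $\rho_{k\ell}=\beta_{k\ell}/\gamma_\ell$, and let $M$ be the off-diagonal part of $\rho$. The *isolated* system is obtained by setting $M=0$. We write $z_k^t(u)=s_k^0-s_k(t,u)$ and $z_k(u)=\lim_{t\to\infty}z_k^t(u)$.

Throughout, $\nu\in(0,1]$, $\delta\in(0,1/16]$ and $\kappa\ge1$ are numbers such that, for all $k$ and $u_k\in\mathcal U_k$,
$$\sum_{\ell\ne k}\rho_{k\ell}\le\nu,\qquad \rho_{kk}i_k^0\ge\delta,\qquad \frac1{1-u_k}\le\kappa. \tag{2}$$
We set $\lambda:=\nu/\sqrt{2\delta}$.

### B. Game Model

Given a phase length $T\in(0,\infty)$, Region $k$ minimizes
$$J_k(u)=a_ku_k+b_ku_k^2+c_kz_k^T(u),\qquad a_k,b_k\ge0,\quad c_k>0. \tag{3}$$
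Its cost in the isolated system is $\widetilde J_k(u_k)$. We use the notation
$$f_k(u_k)=\frac{a_ku_k+b_ku_k^2}{c_k},\qquad \langle x,y\rangle=\sum_kc_kx_ky_k,\qquad \|x\|=\sum_kc_k|x_k|.$$
Thus $\|z^T(u)\|$ is the total health loss. A region with $\mathcal U_k=\{0\}$ is called *passive*.

### C. Efficiency measures

Let $\mathrm{OPT}=\min_u\sum_kJ_k(u)$ and $\mathrm{ISO}=\sum_k\min\widetilde J_k$. The PoA and the PoC are the largest social cost $\sum_kJ_k$ of a pure Nash equilibrium (NE), divided by OPT and by ISO respectively.

Our upper bounds apply whenever a pure NE exists, and require neither quasi-convexity nor uniqueness. In all our examples a pure NE is exhibited.

Two more quantities are needed. The ratio $\iota=\|i^0\|/\mathrm{ISO}$ measures the initial cases, which (3) does not count. The *unfinished share* $\varepsilon$ is the least number such that $z^T(u)\ge(1-\varepsilon)z(u)$ for all $u$, in both the coupled and the isolated system.

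## III. Equilibrium efficiency analysis

We begin with an elementary benchmark, which shows that $\nu\ll\delta$ is harmless.

**Proposition 1.** *If the recovery rates are equal, then $\mathrm{PoA}\le\mathrm{PoC}\le1+\nu/\delta$.*

*Proof:* See Appendix B. ∎

The next two assumptions enlarge the harmless range to $\nu\ll\sqrt\delta$.

**Assumption 1** (reciprocity). $c_k\rho_{k\ell}=c_\ell\rho_{\ell k}$ for all $k,\ell$.

This holds when contacts are mutual, recovery rates are equal, and $c_k$ is proportional to population. Suppose it holds only for other weights $m_k$, with $1\le c_k/m_k\le\Theta$. Multiplying $J_k$ by $m_k/c_k$ then restores it, preserves the equilibria, and changes each price by a factor of at most $\Theta$.

**Assumption 2** (the phase covers the wave). $\varepsilon\le1/(16(1+\lambda))$.

A sufficient phase length can be given independently of the network.

**Lemma 1.** *With $\gamma=\min_k\gamma_k$, one has $\varepsilon\le5\exp(-\frac12\gamma T\sqrt{\delta/\kappa})$. Hence Assumption 2 holds if*
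$$\gamma T\ge T_0:=2\sqrt{\kappa/\delta}\,\ln\big(80(1+\lambda)\big).$$

*Proof:* See Appendix C. ∎

### A. Price of connectedness

Define
$$P(\lambda)=\tfrac14\big(\lambda+\sqrt{\lambda^2+4}\big)^2 .$$
For example, $P(0.1)\approx1.105$ and $P(1)\approx2.618$.

**Theorem 1.** *Under Assumption 1,*
$$\frac1{\mathrm{PoC}}\ge\frac1{P((1+\iota)\lambda)}-2\varepsilon,\qquad \frac1{\mathrm{PoA}}\ge\frac1{P(\lambda)}-2\varepsilon.$$
*These bounds also hold for arbitrary compact action sets. For every $\lambda>0$ there is a sequence of two-region games satisfying Assumption 1 with $\varepsilon\to0$, $\iota\to0$ and $\mathrm{PoC}\to P(\lambda)$.*

*Proof:* See Appendix D. ∎

### B. Price of anarchy

Theorem 1 allows both prices to grow like $\lambda^2$. Our main result is that the PoA grows more slowly.

**Theorem 2.** *Under Assumptions 1 and 2, every pure NE $u$ satisfies*
$$\|z^T(u)\|\le12(1+\lambda)\,\mathrm{OPT},\qquad \sum_kJ_k(u)\le200\,\kappa\,(1+\lambda^{4/3})\,\mathrm{OPT}.$$

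*Proof:* See Appendix E. ∎

## IV. Worst-case performance analysis

Both exponents in Theorem 2 are optimal, however small $\nu$ is. Below, $C$ denotes a sufficiently large absolute constant.

**Theorem 3.** *Let $\kappa=2$, $\nu\in(0,1]$, $\lambda\ge C$ and $T\ge T_0$. There are games with $\gamma_k=1$ that satisfy (2) and Assumptions 1 and 2, and in which, respectively:*

1. *some pure NE has health losses at least $\lambda\,\mathrm{OPT}/C$;*
2. *$\mathrm{PoA}\ge\lambda^{4/3}/C$.*

*Proof:* See Appendix F. ∎

In the second game, a large region is linked to many tiny ones through a chain of regions of decreasing size. The tiny regions could jointly suppress the epidemic at little cost, but none gains by acting alone. The large region therefore holds the whole network near the epidemic threshold at its own expense. By Theorem 2, health losses make up only a fraction $O(\lambda^{-1/3})$ of the cost of this equilibrium.

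The next result shows what happens when a hypothesis is removed.

**Proposition 2.** *There are two-region games with $\gamma_k=1$ and $\kappa=10$ that satisfy (2) and have the following properties.*

1. *For any $\nu,\delta$: Assumption 2 holds and $\mathrm{PoA}\ge(\nu/\delta)/C$.*
2. *For any $\nu/\delta\ge C$: Assumption 1 holds and $\mathrm{PoA}\ge(\nu/\delta)^{2/9}/C$.*
3. *For any $\lambda\ge C$: both assumptions hold, the action intervals are replaced by two-point sets, and $\mathrm{PoA}\ge\lambda^2/C$.*

*Proof:* See Appendix G. ∎

With equal recovery rates and only one of the two assumptions, the worst-case PoA therefore stays bounded exactly when $\nu/\delta$ does. With both, it stays bounded exactly when $\nu/\sqrt\delta$ does.

## V. Conclusion

For reciprocal contacts and a phase that covers the wave, the coupling should be compared with the square root of the initial infection pressure. Beyond that scale, the worst-case health losses, PoA and PoC grow with the exponents $1$, $4/3$ and $2$, under the conditions of Theorems 1–3.

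The constants in Theorems 2 and 3 are not optimized, and the exact growth of the PoA for short phases remains open. The scenario simulated in [1] has two regions with zero health weight, so it lies outside our hypotheses.

## Appendix

### A. Preliminaries

Products, quotients and inequalities between vectors are componentwise. Put
$$\omega_k=\frac1{1-u_k},\qquad \sigma=\rho\, i^0\ge\delta,\qquad X_k(t)=\gamma_k\int_0^ti_k,\qquad \Phi_k(A)=s_k^0(1-e^{-A/\omega_k}).$$
Integrating (1) gives
$$z_k^t=\Phi_k((\rho X)_k),\qquad \dot X_k=\gamma_k(i_k^0+z_k^t-X_k),\qquad X(0)=0. \tag{4}$$
This system is cooperative, so a subsolution that starts below a solution stays below it [10]. In particular, $z(u)$ is nonincreasing in $u$.

As $t\to\infty$ we have $X\to i^0+z$, which gives the usual final-size relation
$$z_kQ_k(u_k,z_k)=\sigma_k+(Mz)_k, \tag{5}$$
where $Q_k(u_k,x)=\omega_kL_k(x)-\rho_{kk}$ and $L_k(x)=-\ln(1-x/s_k^0)/x$. The power series of $L_k$ shows that $L_k'\ge1/2$.

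For $F>0$, the equation $xQ_k(u_k,x)=F$ has a unique root $\phi_k(u_k,F)\in(0,s_k^0)$. This root increases with $F$ and decreases with $u_k$, and $\phi_k/F=1/Q_k$ decreases with $F$. Differentiation gives
$$(\partial_F\phi_k)^{-1}\ge F/\phi_k+\phi_k/2. \tag{6}$$

Finally, if $u$ is an NE and $z=z(u)$, the definition of $\varepsilon$ gives
$$f_k(u_k)+z_k\le f_k(u_k')+z_k(u_k',u_{-k})+\varepsilon z_k\qquad\text{for all }u_k'\in\mathcal U_k. \tag{7}$$

### B. Proof of Proposition 1

Let $E(t)=1-e^{-\gamma t}$ and $r=1+\nu/\delta$. By (4), $X_\ell\le E$. The function $V_k=X_k-i_k^0E$ solves
$$\dot V_k=\gamma\big(\Phi_k(\rho_{kk}V_k+H_k)-V_k\big),\qquad H_k=\rho_{kk}i_k^0E+(MX)_k.$$
Marking the isolated system with tildes, we have $\widetilde H_k\le H_k\le r\widetilde H_k$. Since $\Phi_k(rA)\le r\Phi_k(A)$, scalar comparison gives $\widetilde V_k\le V_k\le r\widetilde V_k$. Hence
$$\widetilde J_k(u_k)\le J_k(u)\le r\widetilde J_k(u_k).$$
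The first inequality gives $\mathrm{ISO}\le\mathrm{OPT}$. The second, applied to a deviation to a minimizer of $\widetilde J_k$, gives $\mathrm{PoC}\le r$.

### C. Proof of Lemma 1

Rescale time so that $\gamma=1$, and let $\mu=\delta/\kappa\le1/16$. For $t\ge t_0=\ln2$ put
$$\theta=\tanh^2\big(\sqrt\mu\,(t-t_0)/4\big),\qquad \underline X=\tfrac12(1+\theta)i^0+\theta z .$$
Then $\dot\theta=\frac12\sqrt{\mu\theta}\,(1-\theta)$, and $\underline X(t_0)\le X(t_0)$. We claim that
$$\Phi_k((\rho\underline X)_k)\ge(\theta+\dot\theta)z_k.$$

Write $y=z_k/s_k^0=1-e^{-x}$, where $x=(\sigma+\rho z)_k/\omega_k$, and let $h=\mu(1-\theta)/2$. Then $(\rho\underline X)_k/\omega_k\ge\theta x+h$. The binomial series gives
$$y\ge1-e^{-\theta x}\ge G:=\theta y+\theta(1-\theta)y^2/2.$$
Using $1-e^{-h}\ge h/2$, we obtain
$$\frac{\Phi_k((\rho\underline X)_k)}{z_k}-\theta\ge\frac{\theta(1-\theta)y}2+\frac{(1-G)h}{2y}.$$
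If $G\le1/2$, the right side is at least $\dot\theta$ by the AM–GM inequality. If $G>1/2$, then $y>1/2$ and $\theta>1/3$, so the first term is at least $\sqrt\theta(1-\theta)/8\ge\dot\theta$. This proves the claim.

Since $\dot\theta\le1-\theta$ and $\gamma_k\ge1$, the claim shows that $\underline X$ is a subsolution of (4). Hence $z^t\ge\theta z$, and $1-\theta\le5e^{-\sqrt\mu\,t/2}$. The stated bound is trivial for $t<t_0$. The same argument applies to the isolated system.

### D. Proof of Theorem 1

We may assume $\varepsilon<1/2$. Fix an NE $u$ and a reference profile $u^*$, and set
$$z=z(u),\quad \bar z=z(\min(u,u^*)),\quad F_k=(\sigma+Mz)_k,\quad \bar F_k=(\sigma+M\bar z)_k,\quad e_k=f_k(u_k^*)+\varepsilon z_k.$$
The vector $\bar z$ dominates $z$, and also the final size after any unilateral deviation from $u$ towards $u^*$.

**Step 1: a response curve for each region.** If $u_k\ge u_k^*$, define $Y_k(F)=e_k+\phi_k(u_k^*,F)$. If $u_k<u_k^*$, use this formula for $F\le F_k$, and put
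$$Y_k(F)=Y_k(F_k)-z_k+\phi_k(u_k,F)\qquad\text{for }F\ge F_k.$$

In the second case $z_k(u_k^*,u_{-k})\le\phi_k(u_k^*,F_k)$, so (7) gives $Y_k(F_k)\ge f_k(u_k)+z_k$. In the first case $z_k(u_k^*,u_{-k})\le\bar z_k=\phi_k(u_k^*,\bar F_k)$. In both cases, therefore,
$$z_k\le Y_k(F_k),\qquad \max\{\bar z_k,\ f_k(u_k)+z_k\}\le Y_k(\bar F_k). \tag{8}$$

Each piece of $Y_k$ is a function $\phi_k$ plus a nonnegative constant. By (6), along the curve $Y=Y_k(F)$,
$$\frac{dF}{dY}\ge\min_{0<x\le Y}\Big(\frac Fx+\frac x2\Big)\ge\sqrt{2F}.$$

**Step 2: integration.** Take two points $(F_0,Y_0)$ and $(F_0+h,Y_1)$ on the curve, with $F_0\ge\delta$ and $h\ge0$. We claim that
$$Y_1-Y_0\le\sqrt{2h},\qquad (Y_1-Y_0)\sqrt{2\delta\,Y_1/Y_0}\le h. \tag{9}$$
The quantity $\sqrt{2F}-Y$ is nondecreasing, which gives the first bound.

If $Y_0\le\sqrt{2F_0}$, then $Y\le\sqrt{2F}$ throughout, so the minimum above is attained at $x=Y$. Thus $F/Y-Y/2$ is nondecreasing, and
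$$h\ge(Y_1-Y_0)(F_0/Y_0+Y_1/2).$$
If $Y_0>\sqrt{2F_0}$, then
$$h\ge(Y_1-Y_0)\Big(\sqrt{2F_0}+\frac{Y_1-Y_0}2\Big)\ge(Y_1-Y_0)\sqrt{2F_0}\,\frac{1+Y_1/Y_0}2.$$
In both cases AM–GM gives the second bound.

**Step 3: summation.** For the PoA, let $u^*$ be a social optimum and $F_k^0=\sigma_k$. For the PoC, let each $u_k^*$ minimize $\widetilde J_k$ and let $F_k^0=\rho_{kk}i_k^0$. Put
$$S_0=\sum_kc_kY_k(F_k^0),\qquad S_1=\sum_kc_kY_k(\bar F_k),\qquad r=S_1/S_0.$$

Assumption 1 gives $\|Mx\|\le\nu\|x\|$. By (8), $\|\bar F-F^0\|$ is at most $\nu S_1$ for the PoA, and at most $\nu(S_1+\|i^0\|)\le(1+\iota)\nu S_1$ for the PoC. Let $\lambda'=\lambda$ or $(1+\iota)\lambda$ accordingly.

Sum the second bound in (9) with weights $c_k$, and apply Jensen's inequality to the convex function $(r-1)\sqrt r$. This gives $(r-1)\sqrt r\le\lambda'r$, that is, $r\le P(\lambda')$.

Let $N=\|f(u)+z\|$, which bounds the social cost of $u$, and let $B$ denote OPT or ISO. By (8),
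$$N\le P(\lambda')S_0\le P(\lambda')\Big(\frac B{1-\varepsilon}+\varepsilon N\Big).$$
Hence $B/N\ge1/P(\lambda')-2\varepsilon$.

**Step 4: sharpness.** Take two identical passive regions with
$$\rho_{12}=\rho_{21}=\nu,\qquad \rho_{kk}=1-\nu/2,\qquad i_k^0=\delta/\rho_{kk},\qquad s_k^0=1-i_k^0.$$
Let $\delta\to0$ with $\lambda$ fixed. By (5), $z_k/\sqrt{2\delta}$ tends to the positive root of $x^2-\lambda x=1$. In isolation it tends to the positive root of $x^2+\lambda x=1$. The ratio of these roots is $P(\lambda)$. Choosing $T$ so that $\varepsilon\to0$, we also have $\iota=O(\sqrt\delta)$.

### E. Proof of Theorem 2

Keep the notation of Appendix D, with $u^*$ a social optimum. Put
$$w=z(u^*),\qquad j=e+w,\qquad q_k=\frac{F_k}{z_k}=Q_k(u_k,z_k),\qquad q_k^*=\frac{(\sigma+Mw)_k}{w_k}=Q_k(u_k^*,w_k).$$
Since $\phi_k$ increases and $\phi_k/F$ decreases,
$$\phi_k(u_k^*,F_k)\le\phi_k\big(u_k^*,(\sigma+Mw+Mz)_k\big)\le w_k+(Mz)_k/q_k^*.$$
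With (8), this gives
$$z\le j+(Mz)/q^*. \tag{10}$$

**Step 1: hot and cold regions.** We have $Y_k(\sigma_k)\le j_k$. By (8) and (9),
$$\bar z\le j+\sqrt{2M\bar z}\le j+\nu+\frac{M\bar z}{2\nu}.$$
Iterating gives $\bar z\le\psi+2\nu$, where $\psi=\sum_{m\ge0}(M/2\nu)^mj$. This vector satisfies $j\le\psi$, $\|\psi\|\le2\|j\|$ and $M\psi\le2\nu\psi$.

Call $k$ *hot* if $\psi_k>\nu$, and *cold* otherwise. A hot region has $\bar z_k\le3\psi_k$. A cold region has $\bar z_k\le3\nu$ and $(M\bar z)_k\le4\nu^2$.

**Step 2: an energy estimate.** For any vector $\eta$ we have $2\eta_k\eta_\ell\le\eta_k^2w_\ell/w_k+\eta_\ell^2w_k/w_\ell$. By Assumption 1, it follows that
$$\langle\eta,q^*\eta-M\eta\rangle\ge\delta\|\eta^2/w\|. \tag{11}$$

Given $0\le\xi\le\bar z$, let $\eta=\min(\xi,(M\xi)/q^*)$ on cold regions and $\eta=0$ on hot ones. Suppose that
$$(\xi_k-\eta_k)(M\xi)_k\le j_k(M\bar z)_k\qquad\text{for every cold }k. \tag{12}$$
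Then $(M\eta)_k(\xi_k-\eta_k)\le9\nu^2\psi_k$ for every $k$. For cold $k$ this follows from (12), and for hot $k$ from $M\eta\le3\nu^2$. By (11) and the symmetry of $M$ for $\langle\cdot,\cdot\rangle$,
$$\delta\|\eta^2/w\|+\langle\eta,M\xi-q^*\eta\rangle\le\langle M\eta,\xi-\eta\rangle\le36\,\delta\lambda^2\|j\|. \tag{13}$$
Every summand on the left is nonnegative.

**Step 3: health losses.** Take $\xi=z$. By (10), condition (12) holds and $z\le\eta+3\psi$. The Cauchy–Schwarz inequality and (13) give $\|\eta\|\le6\lambda\|j\|$. Hence
$$\|z\|\le6(1+\lambda)\|j\|.$$
Also $\|j\|\le\mathrm{OPT}/(1-\varepsilon)+\varepsilon\|z\|$, so Assumption 2 gives $\|j\|\le2\,\mathrm{OPT}$. This proves the first assertion.

**Step 4: partial deviations.** It remains to bound the overspending $o_k=f_k(u_k)-f_k(u_k^*)$ of the regions with $u_k>u_k^*$. Fix such a $k$, and put
$$\omega_k^*=\frac1{1-u_k^*},\qquad p_k=(\omega_k-\omega_k^*)L_k(z_k).$$
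For $\tau\in(0,1]$, let Region $k$ replace $\omega_k$ by $\omega_k-\tau(\omega_k-\omega_k^*)$. Denote the resulting final size by $\hat z=z+d$, so that $z\le\hat z\le\bar z$.

This move covers at least a fraction $\tau/\kappa$ of the distance from $u_k$ to $u_k^*$. Convexity of $f_k$ and (7) give
$$o_k\le\kappa\hat z_k/\tau. \tag{14}$$

Let $\hat q=(\sigma+M\hat z)/\hat z$. By (5),
$$Md=\hat qd+(\hat q-q)z,\qquad \hat q_\ell\ge q_\ell\ \ (\ell\ne k),\qquad \hat q_k\ge q_k-\tau p_k. \tag{15}$$
A positive maximum of $d_\ell/z_\ell$ cannot occur at $\ell\ne k$, because (15) would then give $F_\ell\le(Mz)_\ell$. Thus $d\le\Lambda z$, where $\Lambda=d_k/z_k$.

It follows that $\hat q_k\le q_k-\frac{\sigma_k}{z_k}\frac{\Lambda}{1+\Lambda}$. Comparing with (15),
$$\tau p_kz_k\ge\delta\,\Lambda/(1+\Lambda). \tag{16}$$

Write $d^{(k)}$ and $\Lambda_k$ for the values at $\tau=1/2$. Let $D$ be the set of cold regions with $u_k>u_k^*$ and $d_k^{(k)}\ge\max(2z_k,w_k)$.

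Outside $D$, (14) gives $o_k\le3\kappa\psi_k$ if $k$ is hot (take $\tau=1$), and $o_k\le2\kappa(3z_k+w_k)$ if $k$ is cold (take $\tau=1/2$). The sum of $c_ko_k$ over these regions is at most $\kappa(6\|z\|+8\|j\|)$.

For $k\in D$ we have two bounds:
$$o_k\le3\kappa\,d_k^{(k)},\qquad o_k\le4\kappa\,p_kz_k^2/\delta. \tag{17}$$
The first is (14) at $\tau=1/2$. For the second, (16) at $\tau=1/2$ shows that $\tau'=\delta/(2p_kz_k)\le3/8$. At $\tau=\tau'$, (16) gives $\Lambda\le1$, and (14) applies.

**Step 5: combining the deviations.** Assume $D\neq\emptyset$ and put
$$\xi=\max_{k\in D}\ d^{(k)}/\sqrt{\Lambda_k}.$$
Since $d^{(k)}\le\Lambda_kz$ and $d^{(k)}\le\bar z$, we have $\xi^2\le z\bar z$. Hence $\xi\le\bar z$ and, by Cauchy–Schwarz, $(M\xi)_\ell^2\le F_\ell(M\bar z)_\ell$. For $\ell\in D$ we also have $\xi_\ell^2\ge z_\ell d_\ell^{(\ell)}$.

We claim that
$$(M\xi)_\ell\ge(q_\ell^*+p_\ell/4)\,\xi_\ell\qquad\text{for }\ell\in D. \tag{18}$$
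Let $k$ attain the maximum that defines $\xi_\ell$. It suffices to prove the inequality with $d^{(k)}$ in place of $\xi$.

- If $k=\ell$, then $\hat z_\ell\ge w_\ell$, so $\hat q_\ell\ge q_\ell^*+p_\ell/2$. Now use (15) and $z_\ell\le d_\ell^{(\ell)}/2$.
- If $k\ne\ell$, then $\sqrt{\Lambda_\ell}\,z_\ell\le\xi_\ell\le\sqrt{\Lambda_k}\,z_\ell$. Therefore $d_\ell^{(k)}=\sqrt{\Lambda_k}\,\xi_\ell\ge\Lambda_\ell z_\ell\ge w_\ell$. This gives $\hat q_\ell\ge q_\ell^*+p_\ell$, and (15) again applies.

By (18), $\eta=\xi$ on $D$, so (12) holds there. For cold $\ell\notin D$, (15) gives $q_\ell\xi_\ell\le(M\xi)_\ell$, and (10) gives $1/q_\ell-1/q_\ell^*\le j_\ell/F_\ell$. Thus $\xi_\ell-\eta_\ell\le j_\ell(M\xi)_\ell/F_\ell$, and (12) holds there too.

Now (13) and (18) yield
$$\sum_{k\in D}c_k\frac{\xi_k^2}{w_k}\le36\lambda^2\|j\|,\qquad \sum_{k\in D}c_k\frac{p_k\xi_k^2}\delta\le144\lambda^2\|j\|.$$
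Multiply the square of the first bound in (17) by the second:
$$o_k^3\le36\kappa^3\cdot w_k\cdot\frac{\xi_k^2}{w_k}\cdot\frac{p_k\xi_k^2}\delta .$$
Hölder's inequality gives $\sum_{k\in D}c_ko_k\le58\kappa\lambda^{4/3}\|j\|$. Altogether,
$$\sum_kJ_k(u)\le\kappa\big(7\|z\|+9\|j\|+58\lambda^{4/3}\|j\|\big)\le100\kappa(1+\lambda^{4/3})\|j\|.$$
Since $\|j\|\le2\,\mathrm{OPT}$, the proof is complete.

### F. Proof of Theorem 3

All implied constants are absolute unless stated otherwise. Let $\alpha=\nu/8$, so that $\delta=32\alpha^2/\lambda^2$. Every region has $s_k^0=1/2$, $i_k^0=\delta$, $\gamma_k=1$ and $b_k=0$. Assumption 2 will hold by Lemma 1, so that $z^T\ge z/2$.

**Step 1: a chain.** Take regions $m=0,\dots,n$ with $n\ge2$, and put
$$R=4^n,\qquad \zeta_m=4^m,\qquad \mu_m=2^{\min(m,n-m)},\qquad c_m=\mu_m/\zeta_m^2.$$
Then
$$\sum_mc_m\zeta_m\le2,\qquad \sum_mc_m\zeta_m^3\le2R,\qquad \sum_{m\ge1}1/\mu_m\le3.$$

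The only nonzero couplings are $M_{m,m-1}=\alpha$ and $M_{m-1,m}=\alpha c_m/c_{m-1}\le\alpha/8$, so Assumption 1 holds. Let $g_m=(M\zeta)_m/\zeta_m\le\alpha$. In particular, $g_0=\alpha/2$ and $g_n=\alpha/4$.

Set $\rho_{00}=2-g_0+\alpha/26$, and $\rho_{mm}=2-g_m$ for $m\ge1$. The interior regions are passive, and we put $x_m=0$ for them. The action intervals of the two ends are defined by
$$x_0:=2(\omega_0-1)-\alpha/26\in[-\alpha/26,0],\qquad x_n:=2(\omega_n-1)\in[0,\alpha].$$

Condition (2) holds, $\delta\le\sigma_m\le3\delta$, and (5) reads
$$(g_m+x_m)z_m+N_m=\sigma_m+(Mz)_m,\qquad N_m=\omega_m\big(-\ln(1-2z_m)-2z_m\big).$$
Here $N_m\ge2z_m^2$ and $g_m+x_m\ge0$. At a largest coordinate we get $2z_m^2\le3\delta+9\alpha z_m/8$. For large $\lambda$ this gives $z\le\alpha\le1/8$, and then $N_m\le6z_m^2$. The equation at $m=0$ gives $z_0\ge\delta/(7\alpha)$.

**Step 2: final sizes.** Write $z_m=\zeta_mV_m$, and multiply the $m$-th equation by $c_m\zeta_m$. Summing over all indices gives
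$$S:=\sum_lc_l\zeta_lN_l+x_nV_n=\sum_lc_l\zeta_l\sigma_l+|x_0|V_0.$$
Summing over the indices $l\ge m$, for $m\ge1$, gives
$$\frac{\alpha\mu_m}4(V_m-V_{m-1})=\sum_{l\ge m}c_l\zeta_l(\sigma_l-N_l)-x_nV_n\in[-S,6\delta].$$
Consequently, for all $m$,
$$V_m\le V_0+72\delta/\alpha\le505V_0,\qquad V_m\le V_n+12S/\alpha.$$

We draw three conclusions.

- **(a)** If $x_n=0$, then $|x_0|V_0\le S\le C_1RV_0^2$, with $C_1=12\cdot505^2$. Hence $z_0\ge|x_0|/(C_1R)$.
- **(b)** If $x_0=x_n=0$, then $2RV_n^2\le S\le6\delta$. Hence $z_0\le\sqrt{3\delta/R}+72\delta/\alpha$.
- **(c)** If $x_0=-\alpha/26$ and $x_n=\alpha$, then $V_m\le13S/\alpha\le78\delta/\alpha+V_0/2$. Hence $\|z\|\le312\delta/\alpha$.

**Step 3: splitting the last region.** Replace Region $n$ by $K'$ identical *leaves*. Each has weight $c_n/K'$, with $M_{\ell,n-1}=\alpha$ and $M_{n-1,\ell}=M_{n-1,n}/K'$. This preserves (2) and Assumption 1. It also preserves the dynamics whenever the leaves act alike.

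Fix $u_0$, let all leaves play $0$, and let $z_n$ be their final size. Suppose that one leaf deviates to $v$, and let $\Delta$ be the largest absolute change in its $z^t$ on $[0,T]$.

Grouping the other leaves gives an ODE of fixed dimension that is smooth in $(v,1/K')$. When $1/K'=0$, the function $X_{n-1}$ does not depend on $v$. So $X_{n-1}$ changes by $O(v/K')$ on $[0,T]$, with a constant that may depend on all parameters except $v$ and $K'$.

By (4), the leaf's own $X_\ell$ changes by at most $\Delta$. Before the deviation, $(\rho X)_\ell\le-\ln(1-2z_n)\le3z_n$. Therefore
$$\Delta\le\tfrac12\big(3z_nv+(2-\alpha/4)\Delta\big)+O(v/K').$$
For large $K'$ this gives $\Delta\le13z_nv/\alpha$ for every $v$. Give each leaf the cost $f_\ell(v)=13z_nv/\alpha$. Then $0$ is a best response for every leaf.

A leaf's largest action is at most $\alpha/2$, and $c_n=R^{-2}$. The profile in (c) therefore shows that
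$$\mathrm{OPT}\le7z_n/R^2+312\delta/\alpha. \tag{19}$$

**Step 4: proof of 1.** Choose $n$ with $R\le\lambda<4R$, and make Region $0$ passive, so that $x_0=-\alpha/26$. By Step 3 the zero profile is an NE. By (a), its health losses are at least $\alpha/(52C_1R)$. By (19), $\mathrm{OPT}=O(\alpha/R^2)$.

**Step 5: proof of 2.** Choose $n$ with $R\le\lambda^{2/3}<4R$, so that $\delta\le32\alpha^2/R^3$. Put $a_0=1/(2C_1R)$. Let $u_0$ be a best response of Region $0$ when all leaves play $0$. It does not depend on $K'$ or on the leaves' costs, so Step 3 makes this profile an NE.

Let $U\ge\alpha/104$ be the largest action of Region $0$. Then $U-u_0\le|x_0|/2$. Comparing $u_0$ with $U$, and using (b) and then (a),
$$z_0/2\le O(\alpha/R^2)+a_0|x_0|/2\le O(\alpha/R^2)+z_0/4.$$
Thus $z_0=O(\alpha/R^2)$. It follows that $|x_0|=O(\alpha/R)$ and $z_n\le505Rz_0=O(\alpha/R)$.

For large $\lambda$ we get $u_0\ge U/2$, so Region $0$ pays at least $\alpha/(416C_1R)$. By (19), $\mathrm{OPT}=O(\alpha/R^3)$. The PoA is therefore at least a constant multiple of $R^2$, hence of $\lambda^{4/3}$.

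### G. Proof of Proposition 2

In all three games $s_k^0=1/2$. In the first two, Region 2 is passive, so any best response of Region 1 gives an NE. In the first and third, $T\ge T_0$.

**1.** Take $i_k^0=\delta$, $c_1=\delta$, $c_2=1$, $\mathcal U_1=[0,1/2]$, $f_1(u_1)=5u_1$, and
$$\rho=\begin{pmatrix}3&0\\ \nu&1\end{pmatrix}.$$
Since $z_1^T\le1/2$, a best response has $u_1\le0.1$. Region 1 then has reproduction number at least $1.35$. So $z_1$ is bounded below by a positive absolute constant, and $z_2$ by a constant multiple of $\nu$. At $u_1=1/2$, (5) gives $z_1\le3\delta$ and $z_2\le5\delta$. Hence $\mathrm{OPT}=O(\delta)$.

**2.** Put $h=\delta/\nu$ and $p=h^{2/9}$, both small. Take $i^0=(h,\delta)$, $c_1=p$, $c_2=1$, $\mathcal U_1=[0,0.9]$, $f_1(u_1)=50u_1$, and
$$\rho=\begin{pmatrix}18&\nu\\ p\nu&4\end{pmatrix},\qquad t_1=\tfrac16\ln\frac1h,\qquad T=t_1+1+\ln\frac1{p\nu}.$$

A best response has $u_1\le0.01$. By (4), $\dot X_1\ge h+6X_1$ as long as $X_1\le1/50$. So $X_1\ge1/50$ from time $t_1$ on, and $X_2(t_1+1)\ge p\nu/400$. The logistic inequality $\dot X_2\ge X_2-4X_2^2$ gives $X_2(T)\ge1/404$, and then $z_2^T\ge1/404$.

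At $u_1=0.9$, we have
$$\dot i_1\le-i_1/10+\nu i_2/20,\qquad \dot i_2\le i_2+p\nu i_1/2.$$
Hence $i_2+\nu i_1\le2\delta e^{(1+\nu)t}$, which gives $\int_0^Ti_2=O(h^{2/3}/p^2)=O(p)$. Also $\int_0^Ti_1\le10h+\int_0^Ti_2$. Therefore $\mathrm{OPT}=O(p)$.

**3.** Take $\alpha=\nu/8$, $i_k^0=\delta$, $c_k=1$, $\rho_{kk}=2-\alpha/2$ and $\rho_{12}=\rho_{21}=\alpha$. Each region chooses *off* ($\omega_k=1$) or *on* ($\omega_k=1+4\alpha$).

If both are off, then (5) gives $N_k\ge\alpha z_k/2$ in the notation of Appendix F, so $z_k\ge\alpha/12$. If exactly one is on, then
$$8\alpha z_{\rm on}\le3\delta+\alpha z_{\rm off},\qquad \alpha z_{\rm off}/2\le3\delta+\alpha z_{\rm on}.$$
Both final sizes are then at most $9\delta/\alpha$.

Let *on* cost $\alpha/48$ for Region 1 and $9\delta/\alpha$ for Region 2. For large $\lambda$, the profile (on, off) is an NE of cost at least $\alpha/48$. The profile (off, on) costs at most $27\delta/\alpha$. The ratio is at least a constant multiple of $\lambda^2$.
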